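# On Global Convergence and Market Shares for Many Competing Innovations in Like-Minded Communities with Fast Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-layer adoption-opinion model of Alutto et al. for any number of competing technologies, without assuming that the feedback from adoption to opinions is weak. We assume instead that dissatisfaction is slow compared with switching, that the opinion weights are the same for all technologies and the switching coefficients nearly so, and that the communities nearly agree on relative quality. If they also nearly agree on their predispositions, measured relative to the feedback, we prove that adoption, once started, ends up near a share vector given in closed form. Unless a technology sits exactly at its survival threshold, the adoption-diffused equilibrium is unique and attracts all such trajectories. For vanishing predispositions, a technology with relative dissatisfaction rate $\delta^k$ obtains the share $\max\{0,1-\delta^k/\tau\}$, where $\tau$ makes the shares sum to one. For technologies of nearly equal quality, convergence holds with arbitrary predispositions bounded away from zero. The tolerances in these results do not depend on the networks or their size. An example with three technologies and two stable equilibria shows that agreement on quality cannot be dropped.

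## 1. Introduction

A central question in the study of competing innovations is whether the outcome is decided by merit or by history. When adoption makes a technology more attractive, an early lead can become permanent, and the market may lock in to an inferior option (David, 1985; Arthur, 1989).

Alutto et al. (2026a) identified a mechanism acting in the opposite direction. In their model, dissatisfied users move to the rival technology, at rates set by opinions that follow a Friedkin–Johnsen process (Friedkin and Johnsen, 1990) with feedback from adoption. With two technologies the adoption-diffused equilibrium is unique, and the ratio of the shares depends only on the dissatisfaction rates. They left open convergence and the case of more technologies.

Alutto et al. (2026b) then extended the model to $m\ge2$ technologies. They observed that the ratio law is lost for $m>2$, and found multiple equilibria numerically. Their conditions for uniqueness and convergence require a feedback weight at most of the order of the square of the smallest dissatisfaction rate. These conditions exclude strong feedback, which is the regime in which lock-in is a concern.

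Related mechanisms appear in other fields. A forced move to another option, chosen according to its popularity, underlies vertex-reinforced random walks (Pemantle, 1992), and similar effects sustain coexistence in ecological models with patch memory (Miller and Allesina, 2021). These models concern a single walker or a well-mixed population. Convergence across locations has been studied for selection with migration (Nagylaki and Lou, 2007) and for imitation dynamics on community networks (Como et al., 2021). In the present model users do not migrate, and they choose on the basis of delayed information about other communities.

This paper establishes global convergence for any $m$ without a weak-feedback condition. We consider *regular* markets (Section 2): dissatisfaction is slow compared with switching, imitation treats the technologies essentially alike, and the communities nearly agree on relative quality.

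- Suppose that the communities also nearly agree on their predispositions relative to the feedback. Then the long-run shares are close to an explicit vector, and outside a threshold case the market converges to a unique equilibrium (Theorem 4). This extends the ratio law to $m$ technologies.
- Suppose instead that the qualities are nearly equal. Then the market converges to a unique equilibrium for arbitrary predispositions bounded away from zero (Theorem 8).
- Without agreement on quality, three technologies and two communities can lock in (Proposition 9).

The tolerances in both theorems are uniform over all networks. The main step is an exact entropy inequality (Lemma 2). It comes from writing the switching flow as a mixture of information projections in the sense of Csiszár (1975). Relative entropy is a classical Lyapunov function in evolutionary dynamics (Hofbauer and Sigmund, 1998), and maximizing a convex function over locations is a standard device for diffusively coupled systems (Weinberger, 1975).

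Section 2 describes the model, Section 3 contains the stability analysis, Section 4 gives examples, and Section 5 lists the questions that remain.

### 1.1 Notation

Subscripts $i,j$ index communities and superscripts $k,\ell$ index technologies, so that $a_i\in\mathbb R^m$ and $a^k\in\mathbb R^n$. The $l_1$ norm is $\|\cdot\|$, the all-1 vector is $\mathbf 1$, and $r_+=\max\{r,0\}$. The set of probability vectors in $\mathbb R^m$ is $\mathcal P$, and $\mathrm{KL}(p\|w)=\sum_{k:p^k>0}p^k\log(p^k/w^k)$. For a sequence $f$, we write $\Delta f(t)=f(t+1)-f(t)$.

## 2. Model Description

There are $n\ge1$ communities and $m\ge2$ technologies. In community $i$, a fraction $s_i$ is susceptible, a fraction $a_i^k$ uses technology $k$ (compartment $A^k$), and a fraction $d_i^k$ is dissatisfied with it (compartment $D^k$). The opinion about technology $k$ is $x_i^k$, and the fixed predisposition toward it is $u_i^k$. With right-hand sides evaluated at time $t$, the model of Alutto et al. (2026b) is

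$$
\begin{aligned}
s_i(t+1)&=s_i-s_i\sum_k\beta_i^kx_i^k\sum_jW_{ij}a_j^k,\\
a_i^k(t+1)&=(1-\delta_i^k)a_i^k+\beta_i^kx_i^ks_i\sum_jW_{ij}a_j^k+\gamma_i^kx_i^k\sum_{\ell\ne k}d_i^\ell,\\
d_i^k(t+1)&=\Big(1-\sum_{\ell\ne k}\gamma_i^\ell x_i^\ell\Big)d_i^k+\delta_i^ka_i^k,\\
x_i^k(t+1)&=(1-\lambda_i^k-\xi_i^k)u_i^k+\lambda_i^k\sum_j\tilde W_{ij}x_j^k+\xi_i^k\sum_jW_{ij}a_j^k .
\end{aligned}\tag{1}
$$

The model of Alutto et al. (2026a) corresponds to $m=2$ and $u=x(0)$. The following two assumptions hold throughout.

**Assumption 1.** The matrices $W$ and $\tilde W$ are row-stochastic, and $W$ is irreducible. For all $i,k$, we have $u_i^k\in(0,1]$, $\delta_i^k\in(0,1)$, $\beta_i^k,\gamma_i^k,\xi_i^k>0$, $\lambda_i^k\ge0$ and $\lambda_i^k+\xi_i^k<1$. Moreover, $\sum_k\beta_i^k\le1$ and $\sum_k\gamma_i^k\le1$.

**Assumption 2.** The opinion weights do not depend on the technology: $\lambda_i^k=\lambda_i$ and $\xi_i^k=\xi_i$.

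The state $y=(s,a,d,x)$ evolves in the compact invariant set $\mathcal Y$ on which all entries lie in $[0,1]$ and $s_i+\|a_i\|+\|d_i\|=1$. An equilibrium with $s=0$ is *adoption-diffused*. We call the market *globally convergent* if it has exactly one such equilibrium, and this equilibrium is Lyapunov stable and attracts every trajectory with $s(0)\neq\mathbf 1$.

Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $\Xi=\operatorname{diag}(\xi_i)$, and define

$$
c^k=(I-\Lambda\tilde W)^{-1}(I-\Lambda-\Xi)u^k,\qquad \theta=(I-\Lambda\tilde W)^{-1}\Xi\mathbf 1,
$$

$$
b_i=\frac{c_i}{\|c_i\|+\theta_i},\qquad h_i=\frac{\theta_i}{\|c_i\|+\theta_i}=1-\|b_i\| .
$$

The vector $b_i$ is the *relative predisposition* of community $i$, and $h_i$ is the strength of the feedback. Imitation dominates when $h_i$ is close to one.

To compare time scales, set $e_i=\max_k\delta_i^k$, $\gamma_i=\max_k\gamma_i^k$ and $g_i=\gamma_i(\|c_i\|+\theta_i)$. Let

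$$
e_{\max}=\max_ie_i,\quad g=\min_ig_i,\quad g_0=\min_{i,k}\sum_{\ell\ne k}\gamma_i^\ell c_i^\ell,\quad
\eta=\frac{e_{\max}}{g}\max\Big\{1,\frac{e_{\max}}{g_0}\Big\}.
$$

Here $g$ measures the speed of switching, and $g_0$ is the part of it guaranteed by predispositions alone. Thus $\eta$ is small when dissatisfaction is slow compared with switching.

**Definition.** Let $\delta\in(0,1]^m$ satisfy $\max_k\delta^k=1$. The market is *$(\delta,\varepsilon)$-regular* if, for all $i,k$,

$$
\eta\le\varepsilon,\qquad |\delta_i^k/e_i-\delta^k|\le\varepsilon,\qquad \gamma_i^k\ge(1-\varepsilon)\gamma_i .
$$

The speeds $e_i$ and $\gamma_i$ may differ widely among communities, and the rates $\beta_i^k$ are unrestricted. Since $c_i^k+\theta_i\le1$, we have $g\le m$. Hence $e_{\max}\le m\varepsilon$ in a regular market.

A *complete orbit* is a solution of (1) in $\mathcal Y$, defined for all $t\in\mathbb Z$, with $s\equiv0$. The next result reduces the analysis to such orbits.

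**Proposition 1.** *Every limit point of a trajectory with $s(0)\ne\mathbf 1$ lies on a complete orbit. For a given market, the entries of $a$ have a common positive lower bound on all complete orbits. If there is only one complete orbit, the market is globally convergent.*

**Proof.** For $t\ge1$ we have $x_i^k\ge(1-\lambda_i-\xi_i)u_i^k>0$. The transitions $A^k\to A^k$, $A^k\to D^k$ and $D^k\to A^\ell$, $\ell\neq k$, therefore have probabilities bounded below. They lead from every non-susceptible compartment to every $A^k$ in exactly three steps. Thus there is $a_{\min}>0$ such that
$$a_j^k(t+3)\ge a_{\min}(1-s_j(t)),\qquad t\ge1 .$$
This proves the second claim.

The vector $s$ is nonincreasing. If $\lim s_j<1$, the last bound gives $s_i\to0$ whenever $W_{ij}>0$. By irreducibility, $s(0)\ne\mathbf 1$ implies $s\to0$. A diagonal argument applied to time shifts of the trajectory proves the first claim.

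If the complete orbit is unique, it equals its own shifts. It is then the only adoption-diffused equilibrium $y^*$, and it attracts all trajectories with $s(0)\ne\mathbf 1$. If it were unstable, there would be trajectories $y_r$ with $y_r(0)\to y^*$ and times $t_r\to\infty$ with $y_r(t_r)$ bounded away from $y^*$. Since $s$ is nonincreasing, a subsequence of $y_r(t_r+\cdot)$ would converge to a second complete orbit. ∎

On a complete orbit, iterating the opinion equation gives

$$
x_i(t)=c_i+\theta_i\bar a_i(t),\qquad 
\bar f_i(t):=\frac1{\theta_i}\sum_{r\ge0}\sum_j\big[(\Lambda\tilde W)^r\Xi W\big]_{ij}f_j(t-1-r).\tag{2}
$$

The bar is a time-invariant convex combination over communities and past times. This is the only property of the networks used in Section 3.

## 3. Equilibrium Points and Stability Analysis

We consider regular markets under one of two conditions:

- **(A)** $\|b_i-b\|\le\varepsilon$ for all $i$, where $b\in\mathbb R_+^m$ is fixed and $h:=1-\|b\|>0$;
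- **(B)** $b_i^k\ge b_0$ for all $i,k$, where $b_0>0$ is fixed.

From now on, $C$ and $\kappa$ denote positive constants that depend only on $m$, $\delta$, and $b$ or $b_0$. They may change from line to line. "Small $\varepsilon$" means below a threshold with the same dependence.

If dissatisfied users switched at once, choosing among the other technologies in proportion to $w\in\mathcal P$, the shares $z\in\mathcal P$ would move along the field

$$
F^k(z,w)=w^kB^k(z,w)-\delta^kz^k,\qquad B^k(z,w)=\sum_{\ell\ne k}\frac{\delta^\ell z^\ell}{1-w^\ell}.\tag{3}
$$

Note that $\mathbf 1^TF=0$. We first study $F$, and then show that it governs the complete orbits of (1).

### 3.1 Reference shares and an entropy inequality

Fix $\delta$ and $b$ as in (A). For $\tau>0$, the largest root of $\delta^k(p^k-b^k)=\tau p^k(1-p^k)$ is

$$
p^k=\frac12\left[1-\frac{\delta^k}{\tau}+\sqrt{\Big(1-\frac{\delta^k}{\tau}\Big)^2+\frac{4b^k\delta^k}{\tau}}\right].\tag{4}
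$$

If $b^k=0$, this equals $(1-\delta^k/\tau)_+$. If $b^k>0$, it increases strictly with $\tau$ from $b^k$ to $1$, because $\tau=\delta^k(1-b^k/p^k)/(1-p^k)$. Hence exactly one $\tau$ gives $\sum_kp^k=1$. We fix this value and define the *reference shares*

$$
z_*=\frac{p-b}{h}\in\mathcal P,\qquad\text{so that}\qquad h\delta^kz_*^k=\tau p^k(1-p^k).\tag{5}
$$

In particular, $F(z_*,p)=0$. Let $K=\{k:z_*^k>0\}=\{k:p^k>0\}$. Since every $p^k<1$, the set $K$ has at least two elements. For $k\notin K$ we have $b^k=0$ and $\delta^k\ge\tau$. Finally, let $V(z)=\mathrm{KL}(z_*\|z)$.

The following inequality is global and involves no small parameter.

**Lemma 2.** *For all $z,\bar z\in\mathcal P$ with positive entries on $K$,*

$$
\nabla V(z)^TF(z,b+h\bar z)\le\tau\big(V(\bar z)-V(z)\big)-\kappa\|z-z_*\|^2 .\tag{6}
$$

**Proof.** We write $F$ as a mixture of projections, and then compare entropies. Let $w=b+h\bar z$.

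*Projections.* Define $P_\ell\in\mathcal P$ by
$$P_\ell^\ell=p^\ell,\qquad P_\ell^k=\frac{(1-p^\ell)w^k}{1-w^\ell}\quad(k\ne\ell).$$
This is the information projection of $w$ onto the vectors whose $\ell$-th entry is $p^\ell$. Direct substitution gives

$$
\mathrm{KL}(p\|w)-\mathrm{KL}(p\|P_\ell)=p^\ell\log\frac{p^\ell}{w^\ell}+(1-p^\ell)\log\frac{1-p^\ell}{1-w^\ell}\ge0,\tag{7}
$$

where the first term is zero if $p^\ell=0$. Set
$$\mu^k=\frac{h\delta^kz^k}{\tau(1-p^k)},\qquad \pi=\frac{\mu}{\|\mu\|}.$$
By (5), $\mu^k=p^kz^k/z_*^k$ for $k\in K$, while $\mu^k\ge hz^k$ for $k\notin K$. Comparing entries with (3) gives

$$
F(z,w)=\frac\tau h\sum_\ell\mu^\ell(P_\ell-\pi).
$$

Therefore

$$
-\frac h\tau\nabla V(z)^TF(z,w)=\sum_\ell\pi^\ell\sum_{k\in K}p^k\Big(\frac{P_\ell^k}{\pi^k}-1\Big).
$$

We apply $r-1\ge\log r+(\sqrt r-1)^2$, keep the square only for $k=\ell$, and use (7). This yields

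$$
-\frac h\tau\nabla V(z)^TF(z,w)\ge\mathrm{KL}(p\|\pi)-\mathrm{KL}(p\|w)+\sum_{\ell\in K}p^\ell\big(\sqrt{p^\ell}-\sqrt{\pi^\ell}\big)^2 .\tag{8}
$$

*Comparison.* By the log-sum inequality,
$$\mathrm{KL}(p\|w)=\mathrm{KL}(b+hz_*\|b+h\bar z)\le hV(\bar z).$$
Put $\alpha^k=z^k/z_*^k$ for $k\in K$. Since $p=b+hz_*$, we have $\|\mu\|\ge h+\sum_{k\in K}b^k\alpha^k$. Concavity of the logarithm, with weights $h$ and $b^k$, gives $\log\|\mu\|\ge\sum_{k\in K}b^k\log\alpha^k$. Hence

$$
\mathrm{KL}(p\|\pi)=\log\|\mu\|-\sum_{k\in K}(b^k+hz_*^k)\log\alpha^k\ge hV(z).
$$

It remains to bound the last sum in (8). The vector $z$ is the normalization of $\big(\pi^k(1-p^k)/\delta^k\big)_k$. This map is Lipschitz on $\mathcal P$ and sends $p$ to $z_*$. Thus
$$\|z-z_*\|\le C\|\pi-p\|\le 2C\sum_{k\in K}|\pi^k-p^k|,$$
and the last sum in (8) is at least $\kappa\|z-z_*\|^2$. ∎

### 3.2 Dynamics of the shares

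On a complete orbit, define the shares $z_i=a_i/\|a_i\|$ and the vectors $w_i=b_i+h_i\bar z_i\in\mathcal P$.

To compare orbits we use a strengthened order notation. For two complete orbits $y,\tilde y$, let $E=\sup_{i,t}\|a_i(t)-\tilde a_i(t)\|$. A quantity $f$ defined along complete orbits is $\mathcal O(r)$ if
$$\|f\|\le Cr\qquad\text{and}\qquad\|f-\tilde f\|\le CrE,$$
uniformly over communities, times and pairs of orbits.

**Lemma 3.** *Consider a $(\delta,\varepsilon)$-regular market satisfying (A) or (B), with $\varepsilon$ small. On complete orbits, $1-w_i^k\ge\kappa$, $a_i=z_i+\mathcal O(\varepsilon)$, and*

$$
\Delta z_i=e_i\big[F(z_i,w_i)+R_i\big],\qquad R_i=\mathcal O(\varepsilon),\qquad |R_i^k|\le C\varepsilon(z_i^k+w_i^k).\tag{9}
$$

*Moreover, $E\le2\sup_{i,t}\|z_i-\tilde z_i\|$, and $E=0$ implies $y=\tilde y$. Under (A), also $1-z_i^k\ge\kappa$.*

**Proof.** We first show that users leave the dissatisfied compartments quickly, and then eliminate these compartments. Using (2), define

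$$
v_i^k=\frac{\gamma_i^kx_i^k}{g_i}=\frac{\gamma_i^k}{\gamma_i}\big(b_i^k+h_i\bar a_i^k\big),\qquad \omega_i^\ell=\sum_{k\ne\ell}v_i^k .
$$

The probability of leaving $D^\ell$ in one step is $g_i\omega_i^\ell\le1$.

*Lower bound on switching.* We claim that $\omega_i^\ell\ge\kappa$. This is immediate under (B). Under (A), fix a complete orbit and let

$$
\chi=\inf_{i,\ell,t}\frac{g_i\omega_i^\ell(t)}{e_{\max}}\ge\frac{g_0}{e_{\max}},\qquad \nu=\inf_{i,\ell,t}\sum_{k\ne\ell}a_i^k(t).
$$

The vector $(a_i,d_i)$ is the law of a time-inhomogeneous Markov chain. From any state, this chain enters $\bigcup_{k\ne\ell}A^k$ after at most three jumps, the longest route being $D^k\to A^\ell\to D^\ell\to A^{k'}$.

Let $N=\lceil1/e_i\rceil$. Conditionally on the past, the chain leaves a $D$-state within $N$ steps with probability at least $1-\exp(-\chi)$. For an $A$-state, the corresponding probability is at least $1-\exp(-\min_k\delta^k/2)$. The chain remains in an $A$-state for $3N$ steps with probability at least $(1-e_i)^{3N}\ge8^{-3}$, since $e_i\le1/2$. Starting it at time $t-3N$, we obtain
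$$\nu\ge\kappa\min\{1,\chi\}^2 .$$

On the other hand, $\omega_i^\ell\ge(1-\varepsilon)h_i\nu\ge h\nu/4$. If $\chi\le1$, these bounds give

$$
\chi\ge\kappa\frac{g}{e_{\max}}\chi^2\ge\kappa\frac{gg_0}{e_{\max}^2}\chi\ge\frac{\kappa}{\varepsilon}\chi,
$$

which is impossible for small $\varepsilon$. Thus $\chi>1$, so $\nu\ge\kappa$ and $\omega_i^\ell\ge\kappa$. Since $a_i\le z_i$ and $v_i\le w_i$ entrywise, the lower bounds in the statement follow.

*Rules for $\mathcal O$.* The class $\mathcal O(r)$ is preserved by sums, time shifts and the average (2), and $\mathcal O(r)\mathcal O(r')=\mathcal O(rr')$. We need two further rules.

(a) Let $G$ be a fixed smooth function on a compact convex set, and let $f,f'=\mathcal O(1)$ take values in that set. Then $G(f)=\mathcal O(1)$. If $f-f'=\mathcal O(r)$, the integral mean value formula gives $G(f)-G(f')=\mathcal O(r)$.

(b) Suppose that $f$ is bounded and $f(t+1)=(1-g_i\omega_i^\ell)f+g_if_0$, with $f_0=\mathcal O(r)$. Then $f=\mathcal O(r)$. Indeed, $f(t+1)$ is a convex combination of $f(t)$ and $f_0/\omega_i^\ell$, with weight at least $g_i\kappa$ on the latter. So $\sup|f|\le\sup|f_0|/\kappa$. The difference $f-\tilde f$ obeys the same recursion with input $f_0-\tilde f_0-(\omega_i^\ell-\tilde\omega_i^\ell)\tilde f$.

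*Elimination.* The quantities $a_i,v_i,\omega_i$ are $\mathcal O(1)$. The vector $q_i=g_id_i/e_i$ satisfies

$$
q_i^\ell(t+1)=(1-g_i\omega_i^\ell)q_i^\ell+g_i\frac{\delta_i^\ell}{e_i}a_i^\ell,\qquad 
\Delta a_i^k=e_i\Big[v_i^k\sum_{\ell\ne k}q_i^\ell-\frac{\delta_i^k}{e_i}a_i^k\Big].\tag{10}
$$

By (b), $q_i=\mathcal O(1)$. Hence $d_i=\mathcal O(\varepsilon)$, $\|a_i\|=1+\mathcal O(\varepsilon)$ and $a_i=z_i+\mathcal O(\varepsilon)$. Together with (2), this proves both claims about $E$. It also gives $v_i=w_i+\mathcal O(\varepsilon)$ and $|v_i^k-w_i^k|\le C\varepsilon w_i^k$.

By (10), $\Delta a_i=\mathcal O(e_{\max})$, and therefore $\Delta\omega_i=\mathcal O(e_{\max})$. Let $\hat q_i^\ell=\delta_i^\ell a_i^\ell/(e_i\omega_i^\ell)$. By (a), $\Delta\hat q_i=\mathcal O(e_{\max})$. The difference $q_i^\ell-\hat q_i^\ell$ obeys the recursion in (b) with input $-\Delta\hat q_i^\ell/g_i=\mathcal O(\varepsilon)$. Thus

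$$
q_i^\ell=\hat q_i^\ell+\mathcal O(\varepsilon)=\frac{\delta^\ell z_i^\ell}{1-w_i^\ell}+\mathcal O(\varepsilon).
$$

Substituting in (10) gives $\Delta a_i=e_i[F(z_i,w_i)+R_i']$, where $R_i'$ satisfies both bounds in (9). Finally,
$$\Delta z_i=\frac{\Delta a_i-z_i\mathbf 1^T\Delta a_i}{\|a_i(t+1)\|}.$$
Since $\mathbf 1^TF=0$ and $|F^k|\le C(z_i^k+w_i^k)$, we obtain (9). ∎

### 3.3 Communities with similar predispositions

We can now prove the main result.

**Theorem 4.** *Fix $m\ge2$, $\delta\in(0,1]^m$ with $\max_k\delta^k=1$, and $b\in\mathbb R^m_+$ with $\|b\|<1$. Let $\tau$ and $z_*$ be given by (4)–(5). There are $\varepsilon_0,C>0$, depending only on $(m,\delta,b)$, with the following property. Let $\varepsilon\le\varepsilon_0$, and consider a $(\delta,\varepsilon)$-regular market of any size that satisfies Assumptions 1–2 and $\max_i\|b_i-b\|\le\varepsilon$.*

*(i) Every trajectory with $s(0)\ne\mathbf 1$ satisfies*
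$$\limsup_{t\to\infty}\max_i\|a_i(t)-z_*\|\le C\sqrt\varepsilon .$$

*(ii) Suppose that no technology has both $b^k=0$ and $\delta^k=\tau$. Then the market is globally convergent, and its equilibrium satisfies $\max_i\|a_i^*-z_*\|\le C\varepsilon$.*

**Proof.** We first confine all complete orbits to a neighborhood of $z_*$. We then derive a linear estimate in that neighborhood and apply it to both claims.

*Localization.* The set of complete orbits is shift-invariant and compact in the product topology. By Proposition 1, $V(z_i(t))$ attains a finite maximum $V_{\max}$ over all orbits, communities and times. Choose these so that $z'=z_i(t+1)$ attains it. Write $z=z_i(t)$, $\bar z=\bar z_i(t)$ and $w=b+h\bar z$. Convexity of $V$ gives

$$
V(\bar z)\le V(z'),\qquad \nabla V(z')^T(z'-z)\ge V(z')-V(z)\ge0.\tag{11}
$$

By (9),
$$\frac{z'^k-z^k}{e_i}\ge w_i^k\big(B^k(z,w_i)-C\varepsilon\big)-(\delta^k+C\varepsilon)z^k .$$
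Lemma 3 gives $B^k(z,w_i)\ge\kappa$, so the first term is nonnegative. Since $e_i\le m\varepsilon$, it follows that $z^k\le(1+C\varepsilon)z'^k$.

Next, $\|z-z'\|+\|w_i-w\|\le C\varepsilon$, so $B^k(z,w_i)-C\varepsilon\ge(1-C\varepsilon)B^k(z',w)$. Also $w_i^k\ge(1-C\varepsilon)w^k$, because $h_i\ge h-\varepsilon$ and $b_i^k\ge(b^k-\varepsilon)_+$. Combining these bounds, there is a constant $C_1$ such that, for all $k$,

$$
\frac{z'^k-z^k}{e_i}\ge(1-C_1\varepsilon)F^k(z',w)-C\varepsilon z'^k .
$$

Multiply by $z_*^k/z'^k$ and sum over $K$. By (11), we get $-\nabla V(z')^TF(z',w)\le C\varepsilon$. Lemma 2 and (11) then give $\|z'-z_*\|^2\le C\varepsilon$, and so $V_{\max}\le C\sqrt\varepsilon$.

We now use Pinsker's inequality $\|z-z_*\|^2\le2V(z)$ and the bound $V(z)\ge-\log\sum_{k\in K}z^k$. On every complete orbit, they give

$$
\|z_i(t)-z_*\|\le C\varepsilon^{1/4},\qquad \sum_{k\notin K}z_i^k(t)\le C\sqrt\varepsilon .\tag{12}
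$$

*Linear estimate.* Let $L$ be the derivative of $(z,\bar z)\mapsto F(z,b+h\bar z)$ at $(z_*,z_*)$. Let $\zeta_i$ be either the difference $z_i-\tilde z_i$ of two complete orbits (case I), or $z_i-z_*$ (case II). Put
$$H=\sup_{i,t}\|\zeta_i\|,\qquad H_0=\sup_{i,t}\sum_{k\notin K}|\zeta_i^k| .$$
By (A), (9) and (12),

$$
\Delta\zeta_i=e_i\big[L(\zeta_i,\bar\zeta_i)+r_i\big],\qquad\|r_i\|\le\rho,\tag{13}
$$

where $\rho=C\varepsilon^{1/4}H$ in case I, and $\rho=C\varepsilon^{1/4}H+C\varepsilon$ in case II. We claim that

$$
H\le C(\rho+H_0).\tag{14}
$$

Let $T$ be the space of zero-sum vectors supported on $K$. Equip it with $\langle\zeta,\zeta'\rangle=\sum_{k\in K}\zeta^k\zeta'^k/z_*^k$, and write $Q(\zeta)=\langle\zeta,\zeta\rangle$. If $z$ and $\bar z$ are supported on $K$, then $F(z,b+h\bar z)\in T$. Hence $L$ maps $T\times T$ into $T$. Expanding (6) to second order along $T\times T$ gives

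$$
2\langle\zeta,L(\zeta,\zeta')\rangle\le\tau\big(Q(\zeta')-Q(\zeta)\big)-\kappa Q(\zeta),\qquad\zeta,\zeta'\in T.\tag{15}
$$

Project the zero-sum vectors onto $T$ by setting $\hat\zeta^k=\zeta^k+z_*^k\sum_{\ell\notin K}\zeta^\ell$ on $K$, and zero elsewhere. Then $\|\zeta_i-\hat\zeta_i\|\le2H_0$. So $\hat\zeta_i$ satisfies (13) with a remainder bounded by $\rho'=C(\rho+H_0)$.

Let $S^2=\sup_{i,t}Q(\hat\zeta_i)$. By convexity, $Q$ is at most $S^2$ on the averages (2) of $\hat\zeta$. Since $e_i(\tau+\kappa)\le1$ and $e_i\le m\varepsilon$, inequality (15) yields

$$
Q(\hat\zeta_i(t+1))\le S^2+e_i\big[-\kappa S^2+CS\rho'+C\varepsilon(S+\rho')^2\big].
$$

The supremum of the left side is $S^2$, and $\min_ie_i>0$. The bracket is therefore nonnegative. For small $\varepsilon$ this forces $S\le C\rho'$, which proves (14).

*Proof of (i).* In case II, (12) gives $H_0\le C\sqrt\varepsilon$. Absorbing the term $C\varepsilon^{1/4}H$ in (14), we get $H\le C\sqrt\varepsilon$. The claim follows from Proposition 1 and $\|a_i-z_i\|\le C\varepsilon$.

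*Proof of (ii).* Now $\delta^k>\tau$ for every $k\notin K$. For such $k$, (5) gives $B^k(z_*,p)=\tau/h$, and hence $L^k(\zeta,\zeta')=\tau\zeta'^k-\delta^k\zeta^k$. With $M=\sup_{i,t}|\zeta_i^k|$, equation (13) gives
$$|\zeta_i^k(t+1)|\le M+e_i\big[\rho-(\delta^k-\tau)M\big].$$
As before, the bracket is nonnegative. Thus $H_0\le C\rho$, and (14) becomes $H\le C\rho$.

In case I this reads $H\le C\varepsilon^{1/4}H$, so $H=0$. By Lemma 3 the complete orbit is unique, and Proposition 1 gives global convergence. In case II we obtain $H\le C\varepsilon$. ∎

**Remark 5 (Quality law).** For $m=2$, equation (5) gives $\delta^1z_*^1=\delta^2z_*^2$ for every $b$, which is the ratio law of Alutto et al. (2026a). For any $m$ and $b=0$, that is, when imitation dominates,

$$
z_*^k=\Big(1-\frac{\delta^k}{\tau}\Big)_+,\qquad \tau=\frac{1}{|K|-1}\sum_{k\in K}\delta^k .\tag{16}
$$

The reference shares then depend on quality alone. The same expression gives the winning probabilities in a lottery contest with marginal costs $\delta^k$ (Hillman and Riley, 1989), although nobody optimizes in (1).

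**Remark 6 (Limits of coexistence).** Every technology has some users at equilibrium. For $b=0$, however, those with $\delta^k>\tau$ keep a share of at most $C\varepsilon$ in case (ii). If $\delta^1\le\dots\le\delta^m$, the two best technologies always have positive shares in (16). The third has a positive share exactly when $\delta^3<\delta^1+\delta^2$.

### 3.4 Technologies of similar quality

When the predispositions differ widely, there is no common reference vector. For $\delta=\mathbf 1$, we instead compare the distance between two share vectors with their smallest entry. The next lemma shows that the two quantities obey opposite inequalities with the same coefficients.

**Lemma 7.** *Let $\delta=\mathbf 1$, $0<e\le1/2$ and $z,\tilde z,w,\tilde w\in\mathcal P$. Put $z'=z+eF(z,w)$ and $\tilde z'=\tilde z+eF(\tilde z,\tilde w)$. Let $\phi$, $\phi'$ and $\psi$ be the smallest entries of $(z,\tilde z)$, $(z',\tilde z')$ and $(w,\tilde w)$, respectively, and assume $\psi>0$. Then there is $B\ge1$ such that*

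$$
\phi'\ge\Big(1-\frac e{1-\psi}\Big)\phi+eB\psi,\qquad
\|z'-\tilde z'\|\le\Big(1-\frac e{1-\psi}\Big)\|z-\tilde z\|+eB\|w-\tilde w\| .
$$

**Proof.** By symmetry, assume that $\phi'=z'^k$, and set $B=\sum_\ell z^\ell/(1-w^\ell)$. Then

$$
z'^k-eB\psi=z^k\Big(1-e-\frac{e\psi}{1-w^k}\Big)+e(w^k-\psi)\sum_{\ell\ne k}\frac{z^\ell}{1-w^\ell}.
$$

All coefficients are nonnegative, because $\psi\le w^k\le1-\psi$. Keeping one term of the sum, we see that the right side is at least

$$
\phi\Big[1-\frac e{1-\psi}+e\Big(\frac{w^k}{1-\psi}-\frac{\psi}{1-w^k}\Big)\Big].
$$

Since $w^k(1-w^k)\ge\psi(1-\psi)$, the first inequality follows.

For the second, write $z'=M(w)z$. The column-stochastic matrix $M(w)$ has diagonal entries $1-e$, and entry $ew^k/(1-w^\ell)$ in position $(k,\ell)$ for $k\ne\ell$. We have
$$z'-\tilde z'=M(\tilde w)(z-\tilde z)+\big(M(w)-M(\tilde w)\big)z .$$

Take two columns $k\ne\ell$ of $M(\tilde w)$ with $\tilde w^k\le\tilde w^\ell$. Their entrywise minimum has sum $e+e\tilde w^k/(1-\tilde w^\ell)\ge e/(1-\psi)$. A zero-sum vector of norm $2$ is a convex combination of differences of coordinate vectors. Hence $M(\tilde w)$ contracts zero-sum vectors by the factor $1-e/(1-\psi)$; this is Dobrushin's classical bound (Seneta, 2006).

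If $1-w^\ell\ge1-\tilde w^\ell$, then for $k\neq\ell$,
$$\Big(\frac{w^k}{1-w^\ell}-\frac{\tilde w^k}{1-\tilde w^\ell}\Big)_+\le\frac{(w^k-\tilde w^k)_+}{1-w^\ell}.$$
Otherwise the same holds with $w$ and $\tilde w$ exchanged. In both cases, column $\ell$ of $M(w)-M(\tilde w)$ has zero sum and norm at most $e\|w-\tilde w\|/(1-w^\ell)$. Summing with weights $z^\ell$ completes the proof. ∎

**Theorem 8.** *For every $m\ge2$ and $b_0>0$ there is $\varepsilon_0>0$, depending only on $(m,b_0)$, with the following property. Every $(\mathbf 1,\varepsilon_0)$-regular market that satisfies Assumptions 1–2 and $\min_{i,k}b_i^k\ge b_0$ is globally convergent.*

**Proof.** Take two complete orbits of a $(\mathbf 1,\varepsilon)$-regular market, with $\varepsilon$ small. Let $\phi_i(t)$ and $\psi_i(t)$ be the smallest entries of $(z_i,\tilde z_i)$ and $(w_i,\tilde w_i)$. By Proposition 1,
$$H=\sup_{i,t}\frac{\|z_i-\tilde z_i\|}{\phi_i}$$
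is finite. Since $\phi_i\le1$, Lemma 3 gives $E\le2H$.

Averaging gives $\psi_i\ge b_0+h_i\bar\phi_i$ and $\|w_i-\tilde w_i\|\le h_iH\bar\phi_i$. Hence $\|w_i-\tilde w_i\|-H\psi_i\le-Hb_0$. We combine the two inequalities of Lemma 7 and add the remainders from (9), obtaining

$$
\|z_i(t+1)-\tilde z_i(t+1)\|-H\phi_i(t+1)\le-e_iH(b_0-C\varepsilon).
$$

Suppose that $C\varepsilon<b_0$. Dividing by $\phi_i(t+1)\le1$ and taking the supremum gives $H\le H-H(b_0-C\varepsilon)\min_ie_i$. Thus $H=0$, the complete orbit is unique, and Proposition 1 applies. ∎

## 4. Examples

We first evaluate (4)–(5) for four technologies with $\delta$ proportional to $(2,3,4,6)$. The predispositions are symmetric, $b=(1-h)\mathbf 1/4$.

| Regime | Technology 1 | Technology 2 | Technology 3 | Technology 4 |
|---|---|---|---|---|
| Imitation dominates ($h=1$) | $5/9$ | $1/3$ | $1/9$ | $0$ |
| Predisposition dominates ($h\to0$) | $2/5$ | $4/15$ | $1/5$ | $2/15$ |

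Passing from weak to strong feedback helps the best technology and removes the worst. Conversely, a large campaign that raises all predispositions equally lowers the share of the best technology. With two technologies, such a campaign leaves the shares unchanged.

The next example has identical predispositions, identical switching coefficients and arbitrarily small $\eta$. Among the regularity conditions, it violates only agreement on quality. Multiple equilibria for $m>2$ were first observed numerically by Alutto et al. (2026b).

**Proposition 9.** *Let $n=2$, $m=3$, $\beta_i^k=\gamma_i^k=1/3$, $\lambda_i=0$, $\xi_i=1/2$ and $u_i^k=u$. Let $\delta_i=\sigma\hat\delta_i$, with*

$$
\hat\delta_1=(1,99,1),\qquad\hat\delta_2=(99,1,1),\qquad W=\begin{pmatrix}0.1&0.9\\0.9&0.1\end{pmatrix}.
$$

*For every sufficiently small $u>0$, and then every sufficiently small $\sigma>0$, model (1) has at least two asymptotically stable adoption-diffused equilibria.*

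**Proof.** We find two stable equilibria of a limit system and show that they persist. Let $F_i$ be (3) with $\delta$ replaced by $\hat\delta_i$, and consider

$$
\dot z_i=F_i(z_i,w_i),\qquad w_i=\frac{u\mathbf 1+\sum_jW_{ij}z_j}{1+3u},\qquad \mathbf 1^Tz_i=1 .\tag{17}
$$

*Limit system.* For $u=0$, the face on which technology 2 is absent is invariant. On it, $\dot z_i^1=\hat\delta_i^3z_i^3-\hat\delta_i^1z_i^1$. Thus $z_1=(0.5,0,0.5)$, $z_2=(0.01,0,0.99)$ is an equilibrium, with eigenvalues $-2$ and $-100$ along the face. The transverse block of the Jacobian is $J=\operatorname{diag}(B_1,B_2)W-\operatorname{diag}(99,1)$, where

$$
B_1=\frac{0.5}{0.059\cdot0.941}<10,\qquad B_2=\frac{0.99}{0.451\cdot0.549}<4 .
$$

Its trace is negative, and $\det J>98\cdot0.6-9\cdot3.6>0$. The equilibrium therefore has a Hurwitz Jacobian and persists for small $u$. Its entries for technology 2 are $-uJ^{-1}(B_1,B_2)^T+o(u)$, which are positive because $-J^{-1}$ has positive entries. Exchanging the two communities and technologies 1 and 2 gives a second such equilibrium, at which technology 1 is nearly absent.

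*Persistence.* Fix such a $u$. On $s=0$, use the coordinates $z=a+d$, $q=d/\sigma$ and $x$. Model (1) becomes

$$
\begin{aligned}
\Delta z_i^k&=\frac\sigma3\Big[x_i^k\sum_{\ell\ne k}q_i^\ell-q_i^k\sum_{\ell\ne k}x_i^\ell\Big],\\
\Delta q_i^k&=\hat\delta_i^k(z_i^k-\sigma q_i^k)-\frac{q_i^k}3\sum_{\ell\ne k}x_i^\ell,\\
x_i(t+1)&=\frac12\Big[u\mathbf 1+\sum_jW_{ij}(z_j-\sigma q_j)\Big].
\end{aligned}
$$

For $\sigma=0$ and fixed $z$, the $(q,x)$ subsystem has a unique fixed point. Its Jacobian there is triangular, with eigenvalues in $[0,1)$. Substituting this point into $\Delta z/\sigma$ gives (17). By the implicit function theorem, both equilibria continue to equilibria of (1) in $\mathcal Y$ for small $\sigma$.

By a Schur complement, four eigenvalues of the Jacobian have the form $1+\sigma\mu+o(\sigma)$, where $\mu$ is an eigenvalue for (17). The other eigenvalues on $s=0$ tend to those of the $(q,x)$ subsystem. The $s$-directions add the eigenvalues $1-\sum_k\beta_i^kx_i^k\sum_jW_{ij}a_j^k\in(0,1)$. For small $\sigma$, all of them lie inside the unit disc. ∎

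## 5. Conclusion

We have shown that strong adoption feedback need not produce lock-in, however many technologies compete. In regular markets whose communities have similar relative predispositions, the long-run shares are close to (5) on every network. Outside a threshold case, all trajectories that are not adoption-free converge to the same equilibrium. For nearly equal qualities, a positive lower bound on the predispositions can replace agreement on them. Disagreement on quality, in contrast, can produce lock-in with three technologies.

Several questions remain. We have not computed $\varepsilon_0$, and in the threshold case we prove only the bound in Theorem 4(i). We do not know whether slow dissatisfaction, or the equal treatment of technologies by $\gamma$, $\lambda$ and $\xi$, can be relaxed. The case of agreed but unequal qualities with widely different predispositions is also not settled here.
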